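# Short Proofs of the Regret Bounds for Continuous-Time Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore (2026a) showed that continuous-time policy gradient on a $k$-armed bandit has regret $O(k\log(k)\log(n)/\eta)$ over a horizon $n$, provided the learning rate $\eta$ is at most of order $\Delta_2^2/\log(n)$, with $\Delta_2$ the smallest gap. We prove this with one algebraic inequality and two applications of Itô's formula, and remove the factor $\log(k)$. We also give a short proof of the accompanying lower bound, in a stronger form showing that the $\log(n)$ in the condition on $\eta$ is needed.

## 1 Introduction

With more than two arms, softmax policy gradient can reinforce a suboptimal arm that gets ahead of the optimal one by chance. Lattimore (2026a) quantified this effect in a diffusion model. His main theorem bounds the regret for small learning rates, and a second theorem shows that larger rates can fail. This note gives short proofs of both. For the upper bound we treat each suboptimal arm separately and follow a single scalar process. For the lower bound we use coordinates in which the nonlinear interaction between the arms cancels.

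**Basic notation.** The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_1,\dots,e_k$, and $x^+=\max(x,0)$. The quadratic variation of a continuous semimartingale $Y$ is $[Y]$. Its *drift* is the coefficient of $dt$ in $dY_t$ and its *variance rate* is $d[Y]_t/dt$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Bandit notation.** The horizon is $n\ge3$. The $k\ge2$ arms have means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_k\ge0$, gaps $\Delta_a=\mu_1-\mu_a$ and standard deviations $\sigma_a\in[0,1]$. Write $\Sigma=\operatorname{diag}(\sigma^2)$ and let $(B_t)$ be a standard Brownian motion in $\mathbb R^k$. Policy gradient with learning rate $\eta>0$ starts at $\theta_0=0$, plays $\pi_{t,a}=e^{\theta_{t,a}}/\sum_b e^{\theta_{t,b}}$, and evolves by

$$
dX_{t,a}=\pi_{t,a}\mu_a\,dt+\sigma_a\sqrt{\pi_{t,a}}\,dB_{t,a},
\qquad
d\theta_{t,a}=\eta\big(dX_{t,a}-\pi_{t,a}\langle\mathbf 1,dX_t\rangle\big). \tag{1}
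$$

The coefficients are bounded Lipschitz functions of $\theta$, so there is a unique strong solution. The regret is $\operatorname{Reg}_n=\int_0^nR_t\,dt$, where $R_t=\sum_a\pi_{t,a}\Delta_a$. Note that

$$
\Delta_2(1-\pi_{t,1})\le R_t\le\Delta_k\le1. \tag{2}
$$

**Contribution.** Theorems 6 and 10 of Lattimore (2026a) are the following statements.

- **(U)** If $\eta\le\Delta_2^2/(8\log(2n^2))$, then $\mathbb E[\operatorname{Reg}_n]=O(k\log(k)\log(n)/\eta)$.
- **(L)** If $\Delta=(0,\Delta_2,1,\dots,1)$, $\Sigma=\operatorname{diag}(1,1,0,\dots,0)$, $k\ge C\log(n/\Delta_2)$ and $C\Delta_2^2\le\eta\le c/k$, then $\mathbb E[\operatorname{Reg}_n]=\Omega(n\Delta_2)$.

Theorem 1 gives (U) under a weaker hypothesis and without the factor $\log(k)$. Before its Lyapunov argument, the original proof needs a conservation law, a high-probability lower bound on every logit, a convexity estimate for $1/\pi_{t,1}$, a time change, a comparison with an auxiliary SDE and a count of down-crossings. Ours uses none of these.

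Theorem 3 gives (L) for a wider range of parameters. One linear relation (Lemma 4) replaces the moving boundaries, hyperbolic substitution, SDE comparison and integrating factors of the original proof.

**Related work.** The closest work is Lattimore (2026a). From his Lemmas 7 and 8 and Remark 9 we take the idea of stopping $\theta_{t,1}-\theta_{t,a}$ at a barrier just below zero, above which its drift is positive. Lattimore (2026b) carries the original proof of (U) to discrete time, with the same structure and the same factor $\log(k)$.

Jia and Ouyang (2026) analyse (1) with a Lyapunov function that sums over subsets of the suboptimal arms. For $\Sigma=\operatorname{Id}$ and $\eta<2\Delta_2/k$ they bound the regret by $O(k\log(n)/\eta)$ plus a term that is independent of $n$ but exponential in $k$. Their learning rate need not depend on the horizon, but their bound does not imply (U).

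Several other ingredients have precedents. Mei et al. (2023) control the noise of policy gradient by its expected progress, and Lattimore (2026a) does so for the coordinate $\theta_{t,1}$. Our Lemma 2 is an inequality of this kind for $\theta_{t,1}-\theta_{t,a}$. Exponentials of that difference are used by Baudry et al. (2025) for two arms, and by Jia and Ouyang (2026) to prove almost sure convergence. The processes $e^{-\theta_{t,a}}$ of Section 4 appear in the upper bounds of Lattimore (2026a) and of Jia and Ouyang (2026), who also note that $\pi_{t,a}e^{-\theta_{t,a}}$ does not depend on $a$. Here their differences give the lower bound.

## 2 Policy gradient in continuous time

**Elementary properties.** For fixed $u\in\mathbb R^k$, Eq. (1) gives

$$
d\langle u,\theta_t\rangle=\eta\sum_b\big(u_b-\langle\pi_t,u\rangle\big)\,dX_{t,b}.
$$

Since $\mu_b-\langle\pi_t,\mu\rangle=R_t-\Delta_b$ and $\sigma_b\le1$, the process $\langle u,\theta_t\rangle$ has

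$$
\text{drift}=\eta\sum_bu_b\pi_{t,b}(R_t-\Delta_b),
\qquad
\text{variance rate}\le\eta^2\Big(\sum_b\pi_{t,b}u_b^2-\langle\pi_t,u\rangle^2\Big). \tag{3}
$$

Taking $u=\mathbf 1$ shows that $\sum_a\theta_{t,a}=0$, which is needed only for the lower bound.

## 3 Upper bound

We bound the contribution of each arm to the regret.

**Theorem 1.** *If $\eta\le\Delta_2/4$, then every arm $a\ge2$ satisfies*

$$
\mathbb E\left[\int_0^n\pi_{t,a}\,dt\right]\le\frac{4\log(n+1)}{\eta\Delta_a}+1+n\exp\left(-\frac{\Delta_2\Delta_a}{4\eta\Delta_k}\right). \tag{4}
$$

*In particular, if $\eta\le\dfrac{\Delta_2^2}{4\Delta_k\log(n)}$, then*

$$
\mathbb E[\operatorname{Reg}_n]\le(k-1)\left(\frac{4\log(n+1)}{\eta}+2\right).
$$

The second part contains (U), because $\Delta_k\le1$.

Fix $a\ge2$ and set

$$
Z_t=\theta_{t,1}-\theta_{t,a}=\log\frac{\pi_{t,1}}{\pi_{t,a}},
\qquad \epsilon=\frac{\Delta_a}{2\Delta_k},
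\qquad \lambda=\frac{\Delta_2}{2\eta}.
$$

By Eq. (3) with $u=e_1-e_a$, the drift $m_t$ and variance rate $v_t$ of $(Z_t)$ satisfy

$$
m_t=\eta\big[\pi_{t,a}\Delta_a+(\pi_{t,1}-\pi_{t,a})R_t\big],
\qquad
v_t\le\eta^2\big[\pi_{t,1}+\pi_{t,a}-(\pi_{t,1}-\pi_{t,a})^2\big].
$$

The earlier proofs discard the term $(\pi_{t,1}-\pi_{t,a})R_t$ when it is positive. What remains of the drift dominates the variance only for small $Z_t$, so they have to count the returns of $(Z_t)$ to that region. If the term is kept, the drift dominates on the whole half-line $[-\epsilon,\infty)$.

**Lemma 2.** *If $Z_t\ge-\epsilon$, then $m_t\ge\eta\Delta_a\pi_{t,a}/2$ and $m_t\ge\lambda v_t/2$.*

*Proof.* We omit the time index and write $g=(\pi_1-\pi_a)^+$. By Eq. (2),

$$
(\pi_1-\pi_a)R=\pi_a(e^Z-1)R\ge-\pi_a\epsilon R\ge-\pi_a\Delta_a/2.
$$

Using this in the case $\pi_1<\pi_a$, we have in either case

$$
m\ge\eta\,(\pi_a\Delta_a/2+gR),
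$$

which gives the first claim. Since $\pi_a\le1-\pi_1$,

$$
v/\eta^2\le2\pi_a+(\pi_1-\pi_a)(1-\pi_1+\pi_a)\le2\pi_a+2g(1-\pi_1).
$$

Multiplying by $\eta\Delta_2/4$ and applying Eq. (2) gives $\lambda v/2\le\eta(\pi_a\Delta_a+gR)/2\le m$. ∎

Two potentials now finish the argument. The first shows that $(Z_t)$ rarely reaches $-\epsilon$. The second measures the distance still to be travelled to $\log(n)$, beyond which $\pi_{t,a}\le1/n$.

*Proof of Theorem 1.* Let $\tau=\min(n,\inf\{t:Z_t=-\epsilon\})$. Both functions to which we apply Itô's formula have bounded derivative on $[-\epsilon,\infty)$, and $v_t\le\eta^2$. The stochastic integrals up to $\tau$ therefore have mean zero.

For $t\le\tau$, the drift of $e^{-\lambda Z_t}$ is $-\lambda e^{-\lambda Z_t}(m_t-\lambda v_t/2)$, which is non-positive by Lemma 2. Hence $\mathbb E[e^{-\lambda Z_\tau}]\le1$ and

$$
\mathbb P(\tau<n)\le e^{-\lambda\epsilon}. \tag{5}
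$$

Next let $\psi(z)=\log(1+ne^{-z})$ and $w_t=n/(n+e^{Z_t})$, so that $\psi'(Z_t)=-w_t$ and $\psi''(Z_t)=w_t(1-w_t)\le w_t$. For $t\le\tau$, the drift of $\psi(Z_t)$ is at most

$$
-w_t\Big(m_t-\frac{v_t}{2}\Big)
\overset{(a)}{\le}-\frac{w_tm_t}{2}
\overset{(b)}{\le}-\frac{\eta\Delta_a}{4}\,w_t\pi_{t,a}
\overset{(c)}{\le}-\frac{\eta\Delta_a}{4}\Big(\pi_{t,a}-\frac1n\Big).
$$

Here (a) uses the second claim of Lemma 2 and $\lambda\ge2$, (b) uses the first claim, and (c) holds because $(1-w_t)\pi_{t,a}=\pi_{t,1}/(n+e^{Z_t})\le1/n$. Since $\psi\ge0$ and $\psi(0)=\log(n+1)$, taking expectations gives

$$
\mathbb E\left[\int_0^\tau\pi_{t,a}\,dt\right]\le\frac{4\log(n+1)}{\eta\Delta_a}+1.
$$

By Eq. (5), the interval $[\tau,n]$ contributes at most $ne^{-\lambda\epsilon}$ in expectation. This proves Eq. (4).

Under the second hypothesis, $\eta\le\Delta_2/4$ because $n\ge3$, and the last term of Eq. (4) is at most $1$. Multiply by $\Delta_a\le1$ and sum over $a\ge2$. ∎

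## 4 Lower bound

A term like the last one in Eq. (4) is unavoidable.

**Lower bound construction.** We use the instance of Lattimore (2026a), which has two nearly tied noisy arms and $k-2$ bad noiseless arms. On a suitable clock, the differences between the quantities $e^{-\theta_{t,a}}$ move linearly, up to noise of order $\sqrt\eta$. The bad arms make this clock stall before it reaches $3$. Over the entire horizon, arm $1$ therefore gains an advantage of only $O(\Delta_2)$ over arm $2$, and the noise can outweigh it.

**Theorem 3.** *Let $\Delta=(0,\Delta_2,1,\dots,1)$ and $\Sigma=\operatorname{diag}(1,1,0,\dots,0)$. If $k\ge3\log(n)$ and $\max(\eta,\Delta_2)\le c$, then*

$$
\mathbb E[\operatorname{Reg}_n]\ge c\,n\Delta_2\exp\left(-\frac{144\Delta_2^2}{\eta}\right).
$$

The hypotheses of (L) imply these and give $\Delta_2^2/\eta\le1$, so (L) follows.

Define the new coordinates, the clock and the noise by

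$$
V_{t,a}=e^{-\theta_{t,a}},
\qquad
s(t)=\int_0^t\frac{\eta\,du}{\sum_be^{\theta_{u,b}}},
\qquad
M_{t,a}=\eta\sigma_a\int_0^tV_{u,a}\sqrt{\pi_{u,a}}\,dB_{u,a}.
$$

Then $\prod_aV_{t,a}=1$, and $\eta V_{t,a}\pi_{t,a}=s'(t)$ for every $a$. The $M_a$ are orthogonal continuous local martingales with

$$
[M_a]_t=\eta\sigma_a^2\int_0^tV_{u,a}\,ds(u). \tag{6}
$$

**Lemma 4.** *On any instance, for all arms $a,b$ and all $t\ge0$,*

$$
\big|V_{t,a}-V_{t,b}-(\Delta_a-\Delta_b)s(t)+M_{t,a}-M_{t,b}\big|\le\eta s(t)/2.
$$

*Proof.* Itô's formula and Eq. (1) give

$$
dV_{t,a}=-\mu_a\,ds(t)-dM_{t,a}+s'(t)\langle\mathbf 1,dX_t\rangle+\tfrac12V_{t,a}\,d[\theta_a]_t.
$$

The third term is the same for every arm. By Eq. (3), $d[\theta_a]_t\le\eta^2\pi_{t,a}\,dt$, so the integral of the last term lies in $[0,\eta s(t)/2]$. Subtract the equations for $a$ and $b$ and integrate, using $V_{0,a}=V_{0,b}$. ∎

*Proof of Theorem 3.* Let $\tau$ be the first time $t$ at which $t=n$, or $s(t)=3$, or $\max_a|M_{t,a}|=1/8$. We may assume $\eta\le1/6$. For $t\le\tau$, Lemma 4 gives

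$$
\big|V_{t,a}-V_{t,b}-(\Delta_a-\Delta_b)s(t)\big|\le1/2. \tag{7}
$$

**Step 1: Size of the noise.** Since $\prod_bV_{t,b}=1$, we have $\min_bV_{t,b}\le1\le\max_bV_{t,b}$. With Eq. (7), this shows for every $a$ and $t\le\tau$ that

$$
1/2-s(t)\le V_{t,a}\le3/2+s(t). \tag{8}
$$

Substituting into Eq. (6), for $a\in\{1,2\}$ and $t\le\tau$,

$$
[M_a]_t\le9\eta,
\qquad\text{and}\qquad
[M_a]_t\ge\eta/16\quad\text{if }s(t)\ge1/4. \tag{9}
$$

**Step 2: The clock stalls.** Suppose that $t\le\tau$ and $s(t)\ge5/2$. Eq. (7) with $b=1$ gives $V_{t,a}\ge2$ for all $a\ge3$. Hence

$$
e^{\theta_{t,1}}+e^{\theta_{t,2}}\ge\frac{2}{\sqrt{V_{t,1}V_{t,2}}}=2\prod_{a\ge3}\sqrt{V_{t,a}}\ge2^{k/2}\ge n,
$$

so $s'(t)\le\eta/n$. It follows that $s(\tau)\le5/2+\eta<3$. Since $M_a=0$ for $a\ge3$, the event $\tau<n$ requires $|M_{\tau,1}|=1/8$ or $|M_{\tau,2}|=1/8$. By Eq. (9) and the exponential martingale inequality (Proposition 6(b)),

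$$
\mathbb P(\tau<n)\le4\exp\left(-\frac1{1152\eta}\right). \tag{10}
$$

**Step 3: The wrong arm stays ahead.** By the Dambis–Dubins–Schwarz theorem (Proposition 6(a)), there is a standard Brownian motion $W$ such that

$$
M_{t,2}-M_{t,1}=\sqrt\eta\,W_{q(t)},
\qquad q(t)=([M_1]_t+[M_2]_t)/\eta.
$$

Let $x=1+3\Delta_2/\sqrt\eta$, and let $E$ be the event that $W_u\ge x$ for all $u\in[1/8,18]$. Suppose that $E$ holds and $\tau=n$, and take any $t\le n$.

- If $s(t)\le1/4$, then Eq. (8) gives $\pi_{t,1}/\pi_{t,2}=V_{t,2}/V_{t,1}\le7$.
- If $s(t)>1/4$, then $q(t)\in[1/8,18]$ by Eq. (9). Lemma 4 gives $V_{t,1}-V_{t,2}\ge\sqrt\eta\,x-3\Delta_2-3\eta/2\ge0$, so $\pi_{t,1}\le\pi_{t,2}$.

In both cases $\pi_{t,1}\le7/8$, and so $R_t\ge\Delta_2/8$ by Eq. (2). Therefore

$$
\mathbb E[\operatorname{Reg}_n]\ge\frac{n\Delta_2}{8}\big(\mathbb P(E)-\mathbb P(\tau<n)\big). \tag{11}
$$

Independence of increments and the Gaussian tail bound (Proposition 6(c)) give

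$$
\mathbb P(E)\ge\mathbb P(W_{1/8}\ge x+1)\;\mathbb P\Big(\min_{u\le18}W_u\ge-1\Big)\ge p\exp\left(-\frac{144\Delta_2^2}{\eta}\right)
$$

for an absolute constant $p>0$, where we used $8(x+1)^2\le64+144\Delta_2^2/\eta$.

Choose $c$ small enough that $144\Delta_2^2\le1/2304$ and $4e^{-1/(2304\eta)}\le p/2$. Then Eq. (10) gives $\mathbb P(\tau<n)\le\mathbb P(E)/2$, and the theorem follows from Eq. (11). ∎

**Remark 5.** The absence of noise on the arms $a\ge3$ was used only in the union bound behind Eq. (10). When $\Sigma=\operatorname{Id}$, Eq. (9) holds for every arm and the factor $4$ in Eq. (10) becomes $2k$. Theorem 3 therefore also holds for $\Sigma=\operatorname{Id}$, provided $\eta\le c/\log(k)$.

## 5 Discussion

**Logarithmic factors.** Lattimore (2026a) asks whether $\log(n)$ can be removed from the condition on $\eta$ in (U). It cannot. Fix a small $\Delta_2$ and take the instance of Theorem 3 with $k=\lceil3\log(n)\rceil$. For every $\eta\in[288\Delta_2^2/\log(n),\,c]$ the regret is at least $c\Delta_2\sqrt n$, whereas the bound in (U) is polylogarithmic in $n$. This is consistent with Jia and Ouyang (2026), whose horizon-free condition depends on $k$.

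**Continuous time vs discrete time.** All results here concern the diffusion (1). Lemma 2 uses only the mean and variance of an increment, so it may also help to shorten the discrete-time proof of Lattimore (2026b). We have not carried this out.

## A Technical inequalities

These classical facts are used only in Section 4.

**Proposition 6.** *Let $M$ be a continuous local martingale with $M_0=0$, and let $G$ be a standard Gaussian.*

*(a) On a possibly enlarged probability space, there is a standard Brownian motion $W$ with $M_t=W_{[M]_t}$ for all $t$.*

*(b) For $x,y>0$, the probability that $|M_t|\ge x$ and $[M]_t\le y$ for some $t$ is at most $2e^{-x^2/(2y)}$.*

*(c) For $y\ge0$, $\mathbb P(G\ge y)\ge e^{-y^2}/\sqrt8$.*

*Proof.* Part (a) is the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Chapter V, Theorems 1.6 and 1.7). By (a) and the reflection principle, the probability in (b) is at most

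$$
\mathbb P\Big(\max_{u\le y}|W_u|\ge x\Big)\le4\,\mathbb P(W_y\ge x)\le2e^{-x^2/(2y)}.
$$

For (c), use $(y+u)^2/2\le y^2+u^2$ in $\mathbb P(G\ge y)=(2\pi)^{-1/2}\int_0^\infty e^{-(y+u)^2/2}\,du$. ∎
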